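# Worst-case lag of deadbeat observers for higher-order LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we study the least lag (number of shifts) of a deadbeat observer (DBO) $Q(\sigma)\widehat{\boldsymbol w}_2=P(\sigma)\boldsymbol w_1$ with square $Q$. Every reconstructible system with lag $\ell\ge2$ and $p$ relevant variables has a consistent DBO of lag at most $\ell+\min\{\ell-1,\lceil 2\ell/(p+1)\rceil\}$, which is causal whenever a causal DBO exists. For causal DBOs, we show that this is the exact worst case, except that it may be one too large when $p+1$ divides $2\ell-1$. We also bound the trade-off between their lag and order from both sides. Without causality, we prove the worst-case lower bound $\ell+(2\ell-3)/(p+2)$.

## I. Introduction

A deadbeat observer (DBO) recovers the relevant variables $\boldsymbol w_2$ of a linear time-invariant (LTI) system from its measured variables $\boldsymbol w_1$, exactly and after finitely many steps. Existence and parametrisation of DBOs were settled in [2], [3]. Bharti and Pal [1] recently obtained them from finite data. Their observer has the form $\sigma^N\widehat{\boldsymbol w}_2=P(\sigma)\boldsymbol w_1$ and uses up to $2n$ shifts, where $n$ is the order of the system. They leave DBOs of lower complexity and causal DBOs to future work.

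We ask how far the number of shifts, called the *lag*, can be reduced by using their whole parametrisation. Consider systems with lag $\ell$ and $p$ relevant variables. Causal DBOs of the above form can need lag $(p+1)\ell-1$ (Remark 13). For general causal DBOs, the worst case turns out to be

$$\frac{p+3}{p+1}\,\ell\quad\text{up to an additive error of at most one.}$$

Thus estimating more variables makes the worst-case recursion shorter.

The best earlier bound we know that holds for every system is $2\ell-1$. It follows from a polynomial version of the compensator of Brasch and Pearson [5], and we reprove it without claiming novelty. It uses a Bézout vector of small degree, an object also studied in [6]. Smaller compensators are known for *generic* plants, or under a rank condition on the plant [7], [8]. Work on minimal functional observers, such as [9], concerns order rather than lag.

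Our upper bound needs no genericity, and it uses Bézout vectors whose degree is deliberately larger than necessary. We obtain them by perturbing a solution of the homogeneous equation, in the spirit of the dependent compensators of [7], [8]. Lemma 6 adapts the Grauert–Mülich argument from algebraic geometry (see [10, Proposition 3.1]) and is proved in full.

Our contributions, for DBOs with square $Q$, are the following.

- Every reconstructible system has a consistent DBO of lag at most $\ell+\lceil2\ell/(p+1)\rceil$. It is causal if any DBO is, and it can be computed from sufficiently rich exact data (Section IV).
- For causal DBOs and $\ell\ge 2$, we determine the worst-case lag exactly unless $p+1$ divides $2\ell-1$, and to within one otherwise. For lags $L$ with $\ell+2\ell/(p+1)\le L\le2\ell-2$, the worst-case least order is $(p+3)\ell-L$ or one less (Section V).
- Without causality, the worst-case lag is still at least $\ell+(2\ell-3)/(p+2)$. For $p=2$ and even $\ell$ it equals $3\ell/2$ (Section V).

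*Notation:* $\sigma$ is the left shift on sequences indexed by $\mathbb N$, and $\mathbf e_j$ is the $j$th unit vector. The space of complex polynomials of degree at most $k$ is $\mathcal S_k$, with $\mathcal S_k=0$ for $k<0$. We regard its elements as binary forms of degree $k$, so the value of $f\in\mathcal S_k$ at $\infty\in\mathbb P^1$ is its coefficient of $z^k$. A vector over $\mathcal S_k$ is *primitive* if its entries have no common zero in $\mathbb P^1$. The *corank* of a linear map is the codimension of its image. *Generic* means outside a proper algebraic subset. The symbol $\kappa$ stands for any nonzero constant.

## II. Preliminaries

Consider the behaviour
$$\mathfrak B=\{(\boldsymbol w_1,\boldsymbol w_2)\mid R_1(\sigma)\boldsymbol w_1+R_2(\sigma)\boldsymbol w_2=0\},$$
where $R=[R_1\ R_2]$ is a real polynomial matrix of full row rank $g$, and $\boldsymbol w_2$ has $p$ components. Its *order* is the largest degree of a maximal minor of $R$. Its *lag* is the least degree of a kernel representation, and is attained by any row reduced one [4].

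**Definition 1.** Let $Q$ be $p\times p$. The system $Q(\sigma)\widehat{\boldsymbol w}_2=P(\sigma)\boldsymbol w_1$ is a *DBO* for $\mathfrak B$ if, for every $(\boldsymbol w_1,\boldsymbol w_2)\in\mathfrak B$, it has a solution and all its solutions equal $\boldsymbol w_2$ from a fixed time onwards. It is *consistent* if $\boldsymbol w_2$ is always a solution, and *causal* if $Q^{-1}P$ is proper. Its lag and order are those of $\ker[-P\ \ Q]$. We call $\mathfrak B$ *reconstructible* if it has a DBO.

We take $Q$ square, as in [1], so that the observer can be run on any measured signal.

**Proposition 2** ([3, Theorems 3 and 7]; see also [1]). *$\mathfrak B$ is reconstructible if and only if $R_2(\alpha)$ has full column rank for all $\alpha\in\mathbb C\setminus\{0\}$. The DBOs are exactly the systems with $\det Q=\kappa\sigma^N$ and $[-P\ \ Q]=XR$ for a Laurent polynomial matrix $X$. A DBO with polynomial $X$ is consistent.*

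We use three facts from [11] and two from elementary algebra.

- **(F1)** Every space of rational vectors has a *minimal basis* $B$. This is a polynomial basis matrix of full column rank at every point of $\mathbb P^1$, each column being evaluated according to its own degree $b_j$. The $b_j$ are the *minimal indices*.
- **(F2)** The polynomial vectors of degree at most $k$ in the space are the $By$ with $y_j\in\mathcal S_{k-b_j}$. Hence no $b_j$ exceeds the degree of any polynomial basis.
- **(F3)** The minimal indices of a space and those of its annihilator have the same sum.
- **(F4)** If $f\in\mathcal S_a$ and $f'\in\mathcal S_b$ have no common zero in $\mathbb P^1$, then $f\mathcal S_{k-a}+f'\mathcal S_{k-b}=\mathcal S_k$ for $k\ge a+b-1$.
- **(F5)** If a linear map $A'$ induces a map of rank $k$ from $\ker A$ to $\operatorname{coker}A$, then $\operatorname{rank}(A+\tau A')\ge\operatorname{rank}A+k$ for small $\tau\ne0$.

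The *indices* $d_1\le\dots\le d_p$ of a primitive $v\in\mathcal S_D^{p+1}$ are the minimal indices of $\{x\mid x^\top v=0\}$. They sum to $D$ by (F3). For an integer $d\ge0$ and any $v\in\mathcal S_D^{p+1}$, define
$$\Phi_v:\mathcal S_{d-1}^{p+1}\to\mathcal S_{D+d-1},\qquad x\mapsto x^\top v .$$

**Lemma 3.** *For primitive $v$, the corank of $\Phi_v$ is $\sum_i\max\{d_i-d,0\}$. For $d\ge1$ and any $v$, the map $\Phi_v$ is onto if and only if $v$ is primitive with all indices at most $d$.*

*Proof.* By (F2), the kernel has dimension $\sum_i\max\{d-d_i,0\}$. The formula follows from $\sum_i d_i=D$. A common zero of the entries of $v$ prevents surjectivity. ∎

We next reduce observer design to a matrix problem. Let $R$ be row reduced with row degrees $\ell_i\le\ell$, and put
$$\widetilde R=[\widetilde R_1\ \widetilde R_2]=\operatorname{diag}(\sigma^{\ell-\ell_i})R,\qquad M_0(z)=z^\ell\widetilde R_2(1/z).$$

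**Lemma 4.** *(i) If $\mathfrak B$ is reconstructible, then $M_0(z)$ has full column rank for $z\ne0$. If $\mathfrak B$ has a causal DBO, this also holds at $z=0$.*

*(ii) Let $Y(z)$ be a real $p\times g$ polynomial matrix with row degrees at most $d_i$ and $\det(YM_0)=\kappa z^k$. Then*
$$[-P\ \ Q]=\operatorname{diag}(\sigma^{d_i})\,Y(1/\sigma)\,\widetilde R(\sigma)\tag{1}$$
*is a consistent DBO of lag at most $\ell+\max_i d_i$ and order at most $p\ell+\sum_i d_i$. It is causal if $k=0$.*

*Proof.* (i) The first claim follows from Proposition 2. For a causal DBO, $[-Q^{-1}P\ \ I]=Z\,\sigma^{-\ell}\widetilde R$ with $Z$ rational. The matrix $\sigma^{-\ell}\widetilde R$ is proper and has full row rank at infinity, so it has a proper right inverse. Hence $Z$ is proper, and $Z(\infty)M_0(0)=I$.

(ii) The matrix (1) is a polynomial left multiple of $R$ with row degrees at most $\ell+d_i$. Moreover, $\det Q=\kappa\sigma^{p\ell+\sum d_i-k}$. If $k=0$, then $Q^{-1}P$ is a polynomial in $1/\sigma$. ∎

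## III. Bézout vectors with small indices

In this section, $M$ is a real $(p+1)\times p$ minimal basis with columns $m_j$ of degrees $\mu_j$. Put $\mu=\max_j\mu_j$ and $\nu=\sum_j\mu_j$. The vector $u\in\mathcal S_\nu^{p+1}$ of signed maximal minors of $M$ is primitive and has indices $\mu_j$. By Lemma 3,
$$u^\top\mathcal S_k^{p+1}=\mathcal S_{\nu+k}\qquad\text{for }k\ge\max\{\mu-1,0\}.\tag{2}$$

Let $v$ be primitive, and let the rows of $Y$ be a minimal basis of its annihilator. The signed maximal minors of $Y$ form the vector $\kappa v$, so the Cauchy–Binet formula gives
$$\det(YM)=\kappa\,u^\top v.\tag{3}$$
We therefore seek a *Bézout vector*, that is, a solution of $u^\top v=1$, with small indices.

We first study the homogeneous equation. For $p\ge2$ and $D\ge\mu$, let
$$\mathcal V_D=\{v\in\mathcal S_D^{p+1}\mid u^\top v=0\}=\{My\mid y_j\in\mathcal S_{D-\mu_j}\}.$$
A generic $v\in\mathcal V_D$ is primitive, since vanishing at a given point imposes $p\ge2$ independent conditions. Its indices are determined by ranks of matrices that depend linearly on $v$, so they are generically constant. We call them the *indices of $\mathcal V_D$*. For fixed $d$, let $\varepsilon(D)$ be the least corank of $\Phi_v$ on $\mathcal V_D$, which is also the generic corank.

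**Lemma 5.** *Let $d<\mu\le D$. If the indices of $\mathcal V_D$ satisfy $d_2<d<d_p$, then $\varepsilon(D+1)<\varepsilon(D)$.*

*Proof.* Take a generic $v\in\mathcal V_D$. Let $x_1,x_2$ be the vectors of degrees $d_1,d_2$ in a minimal basis of its annihilator, and put $s=D+d-1$. Since $d_p>d$, some functional $\lambda\neq0$ on $\mathcal S_s$ vanishes on the image of $\Phi_v$. We assume $\varepsilon(D+1)\ge\varepsilon(D)$ and show that $\lambda=0$.

*Step 1: an identity.* For $f\in\mathcal S_{s+1}$, define the polynomial $Tf$ by
$$(Tf)(\alpha)=\lambda\Big(\frac{f(z)-f(\alpha)}{z-\alpha}\Big).$$
It is the polynomial part of $f\Gamma$, where $\Gamma=\sum_{i=0}^s\lambda(z^i)z^{-i-1}$.

For $\alpha\in\mathbb C$, the vector $(z-\alpha)v$ lies in $\mathcal V_{D+1}$. The map $\Phi_{(z-\alpha)v}$ has the same kernel as $\Phi_v$ and has corank $\varepsilon(D)+1$. By (F5) and our assumption, every $\Phi_{v'}$ with $v'\in\mathcal V_{D+1}$ induces a map of rank at most one from this kernel to the cokernel.

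Both functionals $f\mapsto f(\alpha)$ and $f\mapsto(Tf)(\alpha)$ vanish on the image of $\Phi_{(z-\alpha)v}$. The corresponding $2\times2$ determinant is thus zero for every $\alpha$, that is,
$$f\,Tf'=f'\,Tf\qquad\text{for all }f,f'\in\Phi_{v'}(\ker\Phi_v).\tag{4}$$

*Step 2: a consequence.* Put $f_i=x_i^\top v'\in\mathcal S_{D+1+d_i}$. Suppose that $f_1,f_2$ are nonzero and do not both vanish at $\infty$. We claim that $\lambda$ vanishes on all multiples of $\gcd(f_1,f_2)$ in $\mathcal S_s$.

Say $f_1(\infty)\ne0$; the other case is symmetric. Choose $\beta\in\mathbb C$ with $f_2(\beta)\ne0$. Then $f=(z-\beta)^{d-1-d_1}f_1$ has degree exactly $s+1$, and (4) gives $\rho:=Tf/f=Tf_2/f_2$. The denominator of $\rho$ therefore divides $\gcd(f,f_2)=\gcd(f_1,f_2)$.

Also $\Gamma-\rho=O(z^{-s-2})$. Hence, for $\phi\in\mathcal S_s$, the number $\lambda(\phi)$ is the coefficient of $z^{-1}$ in $\phi\rho$. This coefficient is zero when $\phi\rho$ is a polynomial, which proves the claim.

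*Step 3: $u$ is not in the rational span of $x_1,x_2$.* Then $[x_1\ x_2]^\top M$ has rank two outside a finite set. It has rank at least one at every point of $\mathbb P^1$, because the two factors have ranks $2$ and $p$ there.

For $v'=My$, a common zero of $f_1,f_2$ at a given point thus imposes two conditions on $y$, except at finitely many points, where it imposes one. So $f_1,f_2$ have no common zero for generic $y$, and Step 2 gives $\lambda=0$.

*Step 4: $u$ is in that span.* By (F2), $u=c_2x_1-c_1x_2$ with $c_1\in\mathcal S_{\nu-d_2}$ and $c_2\in\mathcal S_{\nu-d_1}$. These forms have no common zero, and they are nonzero because $\nu>d_2$. From $u^\top M=0$ we obtain
$$x_i^\top M=c_i\,\xi^\top,\qquad \xi_j\in\mathcal S_{\mu_j+d_1+d_2-\nu}.$$
As $[x_1\ x_2]^\top M$ vanishes nowhere, neither does $\xi$.

Put $\gamma=\mu+d_1+d_2-\nu\le d_1+d_2$. The forms $\xi^\top y$ with $y_j\in\mathcal S_{\mu-\mu_j}$ make up a subspace of $\mathcal S_\gamma$ without common zeros. It contains coprime $\psi,\psi'$ of degree exactly $\gamma$.

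Write $\psi=\xi^\top y$ and take $v'=hMy$, with $h$ of degree exactly $D+1-\mu$. Then $f_i=c_ih\psi$, so by Step 2, $\lambda$ vanishes on the multiples of $h\psi$ in $\mathcal S_s$. We have $\deg(h\psi)=D+1+d_1+d_2-\nu\le s$, and such $h$ span $\mathcal S_{D+1-\mu}$. Hence $\lambda$ vanishes on $\psi\mathcal S_{s-\gamma}$, and likewise on $\psi'\mathcal S_{s-\gamma}$.

Finally, $D\ge d_1+d_2+d+1$ gives $s\ge2\gamma$. So $\lambda=0$ by (F4). ∎

The next lemma handles the case in which only one index is small.

**Lemma 6.** *Suppose that the indices of $\mathcal V_D$ satisfy $d_1+2\le d_2$ and $d_1<\nu$. Then $d_1\ge D-\mu$. If $p=2$, then $d_1\ge2(D-\mu)$.*

*Proof.* For $y$ in a dense Zariski open set $\mathcal U$, the vectors in $\mathcal S_{d_1}^{p+1}$ that annihilate $My$ form a line. After shrinking $\mathcal U$, Cramer's rule gives a generator $x_y$ that is polynomial in the coefficients of $y$. It is primitive. We first show that the direction of $x_y(\alpha)$ depends only on $\alpha$ and $y(\alpha)$.

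Differentiate $x_y^\top My=0$ in the directions $y'$ and $(z-\alpha)y'$, where $y'_j\in\mathcal S_{D-\mu_j-1}$. Call the resulting derivatives of $x_y$ respectively $x'$ and $x''$. Then $x''-(z-\alpha)x'$ annihilates $My$ and has degree at most $d_1+1<d_2$. It is therefore a polynomial multiple of $x_y$, so $x''(\alpha)\in\mathbb C\,x_y(\alpha)$. Thus the line $\mathbb C\,x_y(\alpha)$ is constant on each of the connected sets $\{y\in\mathcal U\mid y(\alpha)=\eta\}$.

Fix $y^0\in\mathcal U$ and define the polynomial vector
$$F(\alpha,\eta)=x_{\,y^0-y^0(\alpha)+\eta}(\alpha),\qquad(\alpha,\eta)\in\mathbb C\times\mathbb C^p.$$
Then $F(\alpha,y(\alpha))$ is parallel to $x_y(\alpha)$ for $(\alpha,y)$ near $(0,y^0)$, hence identically.

Divide $F$ by the gcd of its entries. Its zero set then has dimension at most $p-1$, so the graph of a generic $y$ misses it. For such $y$, the vector $F(z,y(z))$ is a nonzero constant multiple of $x_y$. It follows that
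$$F(z,\eta)^\top M(z)\eta=0,\qquad d_1=\max\Big\{i+\sum_jk_j(D-\mu_j)\Big\},\tag{5}$$
where the maximum is over the monomials $z^i\eta_1^{k_1}\cdots\eta_p^{k_p}$ occurring in $F$.

No nonzero vector of degree less than $\nu$ annihilates $M$, so $F$ depends on $\eta$. This gives $d_1\ge D-\mu$.

For $p=2$, it remains to exclude $F=a_0+a_1\eta_1+a_2\eta_2$. In that case $a_j\in\mathcal S^3_{d_1-D+\mu_j}$ for $j=1,2$, and these two vectors are not both zero. By (5),
$$a_1^\top m_1=a_2^\top m_2=0,\qquad a_1^\top m_2=-a_2^\top m_1=:\psi\in\mathcal S_{\nu+d_1-D}.$$
Here $\psi\ne0$, since otherwise $a_1$ and $a_2$ would annihilate $M$.

The vector $b=a_1\times a_2\in\mathcal S^3_{\nu+2(d_1-D)}$ satisfies $b\times m_j=\psi a_j$ for $j=1,2$, so $b\neq0$. Since $m_1,m_2$ are independent at every point of $\mathbb P^1$, the form $\psi$ divides $b$. Comparing degrees gives $d_1\ge D$, which contradicts $D=d_1+d_2$. ∎

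We return to the inhomogeneous equation by the following observation, valid for $D\ge\mu$ and $0\le N\le\nu+D$.

**(∗)** *If $\Phi_v$ is onto for some $v\in\mathcal S_D^{p+1}$ with $u^\top v\in\mathbb Cz^N$, then it is onto for a generic real solution $v\in\mathcal S_D^{p+1}$ of $u^\top v=z^N$.*

Indeed, by (2) the solutions form a nonempty affine space defined over $\mathbb R$. Their scalar multiples are dense in $\{v\mid u^\top v\in\mathbb Cz^N\}$, and surjectivity is Zariski open and invariant under scaling.

**Proposition 7.** *Let $\ell\ge\max\{\mu,1\}$.*

*(a) There is a real Bézout vector of degree at most $\ell-1$.*

*(b) For each integer $d$ with $2\ell/(p+1)\le d\le\ell$, there is a real Bézout vector of degree at most $2\ell-d$ whose indices are at most $d$.*

*Proof.* By (2), there is a real Bézout vector $v_0$ of degree at most $\max\{\mu-1,0\}$. This proves (a), and also (b) when $\mu\le d+1$.

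Let $\mu\ge d+2$. Then $p\ge2$ and $D^*:=2\mu-d\le pd$. By (∗) and Lemma 3, it suffices to find $D\in[\mu,D^*]$ with $\varepsilon(D)=0$. Suppose there is none, so that $d_p>d$ for each such $D$.

Let $p=2$ and $D=D^*\le2d$. Then $d_1\le d-1$, so Lemma 6 applies and gives $d_1\ge2\mu-2d$. But $d_1=D^*-d_2<2\mu-2d$, a contradiction.

Let $p\ge3$ and $\mu\le D<D^*$. If $d_2\ge d$, then
$$pd-1\ge D\ge d_1+(p-1)d+1.$$
This gives $d_1\le d-2$. Since $\mu\le(p+1)d/2$, it also gives $D-\mu>d_1$, contradicting Lemma 6. Hence $d_2<d$, and Lemma 5 yields $\varepsilon(D+1)<\varepsilon(D)$.

By Lemma 3, $\varepsilon(\mu)\le\mu-d=D^*-\mu$. Therefore $\varepsilon(D^*)\le0$, again a contradiction. ∎

When causality is not required, any equation $u^\top v=z^N$ will do. For $p=2$ we exploit this with a classical fact on Hankel determinants.

**Lemma 8.** *Let $k\ge1$ and $r\ge0$. If $\det[\omega_{N+i+j}]_{0\le i,j<k}=0$ for $0\le N\le r$, then some nonzero $(h_0,\dots,h_{2k-2})$ satisfies $\sum_ih_i\omega_{N+i}=0$ for $0\le N\le r$.*

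*Proof.* The case $k=1$ is clear. For $k\ge2$, let $\delta_0,\dots,\delta_{r+2}$ be the corresponding determinants of size $k-1$. The Desnanot–Jacobi identity gives $\delta_N\delta_{N+2}=\delta_{N+1}^2$.

If $\delta_1=\dots=\delta_{r+1}=0$, apply induction to $\omega_1,\omega_2,\dots$. Otherwise all $\delta_N$ are nonzero. Among the rows $(\omega_i,\dots,\omega_{i+k-1})$, $0\le i\le r+k-1$, any $k-1$ consecutive ones are then independent and any $k$ consecutive ones are dependent. So all these rows lie in one hyperplane. In both cases, pad the resulting relation with zeros. ∎

**Proposition 9.** *Let $p=2$, $d\ge1$ and $D=2d\ge\mu$. For some $N$, the equation $u^\top v=z^N$ has a real primitive solution with indices at most $d$.*

*Proof.* A generic $v\in\mathcal V_D$ has indices $d-k$ and $d+k$, where $k=\varepsilon(D)$. If $k=0$, apply (∗).

Let $k\ge1$, and let $x_1$ be an annihilator of $v$ of degree $d-k$. By Lemma 3, some functional $\lambda\ne0$ on $\mathcal S_{D+d+k-2}$ vanishes on $v^\top\mathcal S^3_{d+k-2}$. For $0\le i,j<k$, the vector $z^ix_1$ lies in $\ker\Phi_v$, and the functional $\lambda(z^j\,\cdot)$ vanishes on the image of $\Phi_v$.

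Since $\Phi_v$ has least corank on $\mathcal V_D$, (F5) gives $\lambda(z^{i+j}x_1^\top v')=0$ for all $v'\in\mathcal V_D$. The vectors $z^{i+j}v'$ span $\mathcal V_{D+2k-2}$. By (2), there is thus a functional $\omega$ on $\mathcal S_{\nu+D+2k-2}$ with
$$\lambda(x_1^\top v')=\omega(u^\top v')\qquad\text{for all }v'\in\mathcal S^3_{D+2k-2}.$$

Suppose that $[\omega(z^{N+i+j})]_{0\le i,j<k}$ is nonsingular for some $0\le N\le\nu+D$. Choose $v'\in\mathcal S_D^3$ with $u^\top v'=z^N$. By (F5), $\Phi_{v+\tau v'}$ is onto for small $\tau\ne0$, and (∗) finishes the proof.

Otherwise, Lemma 8 gives a nonzero $h\in\mathcal S_{2k-2}$ with $\omega(h\mathcal S_{\nu+D})=0$. Then $\lambda$ vanishes on $h\,x_1^\top\mathcal S_D^3$, which equals $h\mathcal S_{D+d-k}$ by Lemma 3. It also vanishes on $a\mathcal S_{d+k-2}$, where $a$ is a constant combination of the entries of $v$ having no zero in common with $h$. As $k\le d$, (F4) gives $\lambda=0$, a contradiction. ∎

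## IV. Design of observers with small lag

**Theorem 10.** *Let $\mathfrak B$ be reconstructible, with $p$ relevant variables and lag at most $\ell$, where $\ell\ge1$. Then $\mathfrak B$ has consistent DBOs with the following bounds.*

*(a) Lag at most $2\ell-1$ and order at most $(p+1)\ell-1$.*

*(b) For each integer $d$ with $2\ell/(p+1)\le d\le\ell$: lag at most $\ell+d$ and order at most $(p+2)\ell-d$.*

*(c) If $p=2$: lag at most $\ell+\lceil\ell/2\rceil$.*

*If $\mathfrak B$ has a causal DBO, then those in (a) and (b) can be chosen causal.*

*Proof.* If $g=p$, apply Lemma 4 with $Y=I$. Otherwise, take a generic real $(p+1)\times g$ matrix $K$.

Wherever $M_0(z)$ has full column rank, so does $KM_0(z)$. Indeed, the equation $KM_0(z)\eta=0$ imposes $p+1$ conditions on $K$, while $(z,[\eta])\in\mathbb C\times\mathbb P^{p-1}$ has only $p$ parameters.

Let $M$ be a minimal basis of the column space of $KM_0$. By (F2), $\mu\le\ell$ and $KM_0=M\Delta$ with $\Delta$ polynomial. By Lemma 4(i), $\det\Delta=\kappa z^k$, and $k=0$ if a causal DBO exists.

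Take $v$ from Proposition 7(a), Proposition 7(b), or Proposition 9 with $d=\lceil\ell/2\rceil$, respectively. Let the rows of $Y$ be a real minimal basis of its annihilator. Their degrees are the indices of $v$ and sum to $\deg v$. By (3), $\det(YKM_0)=\kappa z^ku^\top v$. Now apply Lemma 4(ii) to $YK$. ∎

The construction in (b) needs only windows of $\ell+1$ samples. Let $\mathcal H_\ell(\mathcal W)$ be the mosaic-Hankel matrix of such windows from an exact dataset $\mathcal W$, as in [1]. Assume that its columns span all windows of that length in $\mathfrak B$; see [12] for a rank test. Its left kernel then consists of all laws of $\mathfrak B$ of degree at most $\ell$, and these define $\mathfrak B$.

**Algorithm 1:** *DBO of lag at most $\ell+d$*

Input: such a dataset from a reconstructible system of lag at most $\ell$, and $d$ as in Theorem 10(b).

1. Row reduce the left kernel of $\mathcal H_\ell(\mathcal W)$ to obtain $R$. Form $\widetilde R$ and $M_0$. If $g=p$, return $\widetilde R$.
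2. Draw a Gaussian $K$. Compute $M$, $u$ and a Bézout vector $v_0$ of least degree.
3. If $\mu\le d+1$, set $v=v_0$. Otherwise, for $D=\mu,\dots,2\mu-d$, draw $y_j\in\mathcal S_{D-\mu_j}$ with real Gaussian coefficients. Stop when $\Phi_v$ is onto for $v=v_0+My$.
4. Compute a minimal basis $Y$ of the annihilator of $v$, and return (1) with $YK$ in place of $Y$.

By the proofs above, in exact arithmetic the algorithm returns a DBO as in Theorem 10(b) with probability one.

## V. Lower bounds

**Theorem 11.** *Let $\ell\ge2$.*

*(a) For each $p\ge2$, there is a controllable system of lag $\ell$, with $p$ relevant variables and a causal DBO, such that every causal DBO of lag $L\le2\ell-2$ and order $\hat n$ satisfies*
$$L+\hat n\ge(p+3)\ell-1,\qquad\text{and hence}\qquad L\ge\ell+\frac{2\ell-1}{p+1}.$$

*(b) For each $p\ge1$, there is a controllable system of lag $\ell$, with $p$ relevant variables and a causal DBO, such that every DBO has lag at least*
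$$\ell+\max\Big\{\frac{\ell-1}{p},\ \frac{2\ell-3}{p+2}\Big\}.$$

*Both parts cover consistent and non-consistent DBOs.*

*Proof.* Both systems have the form
$$R_2(\sigma)\boldsymbol w_2=\sigma^\ell\boldsymbol w_1'+\boldsymbol w_1'',\tag{6}$$
where $R_2$ is $(p+1)\times p$ of degree $\ell$, and $\boldsymbol w_1',\boldsymbol w_1''$ are measured. Such a system is controllable and has lag $\ell$. In both cases $M_0$ will have full column rank on $\mathbb C$. It thus has a polynomial left inverse, and Lemma 4(ii) provides a causal DBO.

Consider any DBO of lag $L=\ell+d$, written in row reduced form. By Proposition 2, $P=[\sigma^\ell X\ \ X]$ and $Q=XR_2$. So $X$ is polynomial of degree at most $d$. Let $c$ be its vector of signed maximal minors. Then $Xc=0$ and $\delta:=\deg c\le pd$.

(a) Let $R_2(\sigma)=\sigma^\ell M(1/\sigma)$, where $M$ has the columns
$$m_1=z^\ell\mathbf e_1+\mathbf e_2-z^{\ell-1}\mathbf e_3,\qquad m_j=z^\ell\mathbf e_j+\mathbf e_{j+1}\quad(2\le j\le p).$$
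Put $v_0=\mathbf e_1+z^{\ell-1}\mathbf e_2$. The matrix $[v_0\ M]$ is block upper triangular. Its leading block is
$$\begin{bmatrix}1&z^\ell&0\\ z^{\ell-1}&1&z^\ell\\0&-z^{\ell-1}&1\end{bmatrix},$$
which has determinant one, and its other block is unit triangular. Hence $M=M_0$ is a minimal basis, and $u^\top v_0=\pm1$.

Let the DBO be causal. Then no maximal minor of $P$ has larger degree than $\det Q$, so $\deg\det Q\ge p\ell+\delta$. By Cauchy–Binet, $\det Q=\sigma^{p\ell}u(1/\sigma)^\top c(\sigma)$, whose degree is at most $p\ell+\delta$. Therefore $\det Q=\kappa\sigma^{p\ell+\delta}$ and $\hat n\ge p\ell+\delta$.

It follows that a constant multiple $v$ of $z^\delta c(1/z)$ satisfies $u^\top v=u^\top v_0$. Thus $v=v_0+My$ with $y$ polynomial, and $v$ is primitive of degree $D\le\delta$. The rows of $z^dX(1/z)$ are a basis of its annihilator, so its indices are at most $d$.

The vector $v_0$ has an index $\ell-1>d$, so $y\ne0$. Put $e=\deg y$; then $D=\ell+e$. The entries of $[v_0\ M]$ involve only the monomials $1$, $z^{\ell-1}$ and $z^\ell$. Hence every exponent occurring in the image of $\Phi_v$ is at most $e+d-1$ or at least $\ell-1$.

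By Lemma 3, $z^{\ell-2}$ lies in that image. So $e+d\ge\ell-1$, and
$$L+\hat n\ge(\ell+d)+(p\ell+\ell+e)\ge(p+3)\ell-1.$$
The bound on $L$ follows from $\hat n\le pL$.

(b) Let $R_2$ have the columns $(\sigma^\ell-1)\mathbf e_1-(\sigma-2)\mathbf e_2$ and $\sigma^\ell\mathbf e_j-\mathbf e_{j+1}$ for $2\le j\le p$. Up to sign, its signed maximal minors are
$$\sigma-2,\quad\sigma^\ell-1,\quad\sigma^\ell(\sigma^\ell-1),\quad\dots,\quad\sigma^{(p-1)\ell}(\sigma^\ell-1).$$
They are coprime and the last has degree $p\ell$, so $M_0$ has full column rank on $\mathbb C$.

Let $v$ be $c$ divided by the gcd of its entries. It is primitive, has degree $D\le pd$, and has indices at most $d$. Put $f_1=(\sigma-2)v_1$ and $f_j=v_j$ for $j\ge2$. Since $\det Q$ is a monomial,
$$f_1+(\sigma^\ell-1)\sum_{j=2}^{p+1}\sigma^{(j-2)\ell}f_j=\kappa\sigma^N\qquad\text{for some }N.\tag{7}$$

If $D\le\ell-2$, reduction modulo $\sigma^\ell-1$ shows that $f_1$ is a nonzero monomial. This is impossible because $f_1(2)=0$. Thus $pd\ge D\ge\ell-1$.

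Now let $D+2-\ell\le i\le\ell-1$. In each $f_j$, the only possible exponent congruent to $i$ modulo $\ell$ is $i$ itself. If $i\not\equiv N$, the terms of (7) in that residue class show that every $f_j$ has zero coefficient at $\sigma^i$.

There are $2\ell-2-D$ values of $i$ in this range, and at most one is congruent to $N$. Suppose that $2\ell-2-D\ge2d+2$. Then all $f_j$ have zero coefficients at $d+1$ consecutive exponents $i_0-d,\dots,i_0$ in the range. Hence $(\sigma-2)x^\top v$ has zero coefficient at $\sigma^{i_0}$ whenever $\deg x<d$.

By Lemma 3, however, $x^\top v=\sigma^{i_0}$ for some such $x$, which is a contradiction. Therefore $2\ell-3\le D+2d\le(p+2)d$. ∎

Let $\Lambda(\ell,p)$ be the largest value of the least lag of a DBO, over all reconstructible systems with lag at most $\ell$ and $p$ relevant variables. Define $\Lambda_{\rm c}(\ell,p)$ in the same way for causal DBOs, over the systems that have one. Theorems 10 and 11 combine as follows.

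**Corollary 12.** *Let $\ell\ge2$ and $L^*=\ell+\min\{\ell-1,\lceil2\ell/(p+1)\rceil\}$.*

*(a) If $p+1$ does not divide $2\ell-1$, in particular if $p$ is odd, then $\Lambda_{\rm c}(\ell,p)=L^*$. Otherwise, $\Lambda_{\rm c}(\ell,p)\in\{L^*-1,L^*\}$.*

*(b) For integers $L$ with $\ell+2\ell/(p+1)\le L\le2\ell-2$, the worst-case least order of a causal DBO of lag at most $L$ is $(p+3)\ell-L$ or one less.*

*(c) We have $\ell+(2\ell-3)/(p+2)\le\Lambda(\ell,p)\le L^*$. Moreover, $\Lambda(\ell,1)=2\ell-1$, $\Lambda(\ell,2)=3\ell/2$ for even $\ell$, and $\Lambda(\ell,p)=\Lambda_{\rm c}(\ell,p)=\ell+1$ for $p\ge2\ell-1$.*

**Remark 13.** A non-diagonal $Q$ is what the construction gains over the form $\sigma^N\widehat{\boldsymbol w}_2=P(\sigma)\boldsymbol w_1$. For the system of Theorem 11(a), a causal DBO of that form has lag $N$ and yields a left inverse of $M$ of degree at most $N-\ell$. The second row $(a_1,\dots,a_{p+1})$ of any left inverse satisfies
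$$a_3=1-z^\ell a_2,\qquad a_2\equiv z^{\ell-1}\ (\mathrm{mod}\ z^\ell),\qquad a_{p+1}=\pm z^{(p-2)\ell}a_3 .$$
Hence $\deg a_{p+1}\ge p\ell-1$, and so $N\ge(p+1)\ell-1$.

## VI. Example

Take the system of Theorem 11(a) with $\ell=4$ and $p=3$. It has order $n=16$, so the design in [1] works with up to $32$ shifts. By Remark 13, a causal DBO with $Q=\sigma^NI$ has lag at least $15$.

The vector $v_0=(1,z^3,0,0)^\top$ has indices $0,0,3$ and gives a causal DBO of lag $7$ and order $15$. The vector $v_0+zm_3=(1,z^3,z^5,z)^\top$ has higher degree, but its indices are $1,2,2$. It gives
$$X=\begin{bmatrix}1&0&0&-\sigma\\0&-\sigma^2&0&1\\0&1&-\sigma^2&0\end{bmatrix},\qquad
Q=XR_2=\begin{bmatrix}1&0&-\sigma^5\\-\sigma^6&-\sigma^2&\sigma^4\\ \sigma^4+\sigma^3&1-\sigma^6&-\sigma^2\end{bmatrix},$$
with $\det Q=-\sigma^{17}$. Thus
$$Q(\sigma)\widehat{\boldsymbol w}_2=X(\sigma)(\sigma^4\boldsymbol w_1'+\boldsymbol w_1'')$$
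is a causal DBO of lag $6$ and order $17$. By Theorem 11(a), no causal DBO has smaller lag, and none of lag $6$ has smaller order. Least lag and least order therefore cannot be attained together for this system.

## VII. Conclusion

We determined the worst-case lag of causal DBOs to within one, and exactly whenever $p+1$ does not divide $2\ell-1$. The upper bound holds for every system that has a causal DBO and is computable from exact data. Allowing non-consistent observers does not weaken the lower bounds.

Two questions remain open. One is the last unit in the exceptional case of Corollary 12(a). The other concerns non-causal DBOs with $p\ge3$, where our bounds on the excess lag are about $2\ell/(p+2)$ and $2\ell/(p+1)$.

## References

[1] A. Bharti and D. Pal, "Data-driven design of deadbeat observers for higher-order LTI systems," arXiv:2610.08404, 2026.

[2] M. E. Valcher and J. C. Willems, "Dead beat observer synthesis," *Syst. Control Lett.*, vol. 37, pp. 285–292, 1999.

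[3] M. Bisiacco, M. E. Valcher, and J. C. Willems, "A behavioral approach to estimation and dead-beat observer design with applications to state-space models," *IEEE Trans. Autom. Control*, vol. 51, no. 11, 2006.

[4] J. C. Willems, "Paradigms and puzzles in the theory of dynamical systems," *IEEE Trans. Autom. Control*, vol. 36, no. 3, 1991.

[5] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, no. 1, 1970.

[6] H. Hong and I. A. Kogan, "Equi-affine minimal-degree moving frames for polynomial curves," arXiv:2402.06610, 2024.

[7] J. Rosenthal, J. M. Schumacher, and J. C. Willems, "Generic eigenvalue assignment by memoryless real output feedback," *Syst. Control Lett.*, vol. 26, 1995.

[8] J. Rosenthal and X. A. Wang, "Output feedback pole placement with dynamic compensators," *IEEE Trans. Autom. Control*, vol. 41, no. 6, pp. 830–843, 1996.

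[9] T. Fernando, "Complete characterization of minimum-order functional observers from Darouach to Luenberger," arXiv:2609.37992, 2026.

[10] A. Patel, E. Riedl, and D. Tseng, "Moduli of linear slices of high degree smooth hypersurfaces," arXiv:2005.03689, 2020.

[11] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, no. 3, pp. 493–520, 1975.

[12] I. Markovsky and F. Dörfler, "Identifiability in the behavioral setting," *IEEE Trans. Autom. Control*, vol. 68, no. 3, 2023.
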